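# MINIMAX BOUNDS FOR SHORT PANELS WITH FACTORS SPANNED BY CROSS-SECTIONAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract**: We determine how accurately slopes can be estimated in the fixed-$T$ model of Brown, Schmidt, and Wooldridge (2021), where the factors lie in the column space of the $T\times k$ matrix of regressor means. Let $s_1\le\dots\le s_k$ be its singular values, with $s_j=\infty$ for $j>k$. We assume random sampling, $T>k$, unrestricted time effects, strictly exogenous errors of scale $\sigma$, heterogeneity with variance at most $\kappa^2$, and regressors with bounded fourth moments and a well-conditioned covariance matrix. The minimax error is then of order
$$\frac{\sigma}{\sqrt N}+\kappa\min\Big\{1,\frac{1}{\sqrt N\,s_{T-k}}\Big\},$$
uniformly in the singular values. For pooled common correlated effects (CCEP), $s_{T-k}$ is replaced by $s_1$, and no estimator that is linear in the outcomes has a better rate. For fixed means and a separable regressor covariance matrix, we obtain the exact asymptotic minimax variance and characterize when CCEP attains it.

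# 1. Introduction

The common correlated effects (CCE) method of Pesaran (2006) controls for unobserved factors by partialling out cross-sectional averages. Westerlund, Petrova, and Norkute (2019) developed its fixed-$T$ theory under a factor model for the regressors. Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW] dispensed with that model. In their basic specification the factors are linear functions of the $T\times k$ matrix $\mu=E(X_i)$. The regressors may be discrete or nonlinear functions of one another, and the loadings may depend on them in any way. BSW show that CCEP is $\sqrt N$-asymptotically normal when $T>k$ and $\mu$ is fixed with rank $k$.

Full rank does not rule out near collinearity. The time paths of $E(z_{it})$, $E(z_{it}^2)$, and $E(z_{it}^3)$, for example, are almost linearly dependent when the distribution of $z_{it}$ drifts slowly. CCEP can then be very inaccurate. We ask how much of this inaccuracy is due to the estimator and how much is unavoidable.

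Earlier work treats the extreme cases. Westerlund and Urbain (2013) show that CCE can be inconsistent when its rank condition fails. Karabiyik, Reese, and Westerlund (2017) and Juodis (2022) study redundant averages. A second literature ignores the means and uses covariances between the outcomes and all leads and lags of the regressors; see Ahn, Lee, and Schmidt (2013), Higgins (2021), and Phillips and Williams (2024). Building on Moon and Weidner (2015), Higgins proves $\sqrt N$-consistency for factors of any strength under a condition that, with $k$ factors, requires $T\ge 2k+1$. Juodis and Sarafidis (2022) and Brown (2024) combine means and covariances in GMM. The minimax analyses of weak factors in Zhu (2019) and Armstrong, Weidner, and Zeleneev (2022) concern large $T$ and do not involve the means. To our knowledge, no existing lower bound reflects the strength of the means, and the optimal rate for $k<T\le 2k$ has been unknown.

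Our main result gives the rate for every $T>k$, under strict exogeneity, bounded heterogeneity, and a nondegenerate regressor distribution. It is governed by the $(T-k)$th smallest singular value of $\mu$. Each period beyond $T=k+1$ therefore neutralizes exactly one weak linear combination of the means. At $T=k+1$, CCEP is rate optimal. At $T\ge 2k+1$ the means are unnecessary, and our upper bound is essentially that of Higgins. In between, our estimator can be uniformly consistent when no estimator linear in the outcomes is. The lower bound holds locally at every regressor distribution satisfying our moment conditions, whether discrete or continuous.

Section 2 sets out the model. Section 3 derives the minimax rate, and Section 4 treats CCEP and other linear estimators. Section 5 computes the exact asymptotic constant for fixed means under separability. Section 6 shows how the rate changes under BSW's weakest exogeneity condition and under Pesaran's restriction on the loadings. Section 7 discusses extensions and an example, and Section 8 concludes.

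# 2. The Model and the Minimax Criterion

We observe a random sample $\{(X_i,y_i):i=1,\dots,N\}$ from
$$y_i=\alpha+X_i\beta+h_i+e_i,\qquad h_i=F\gamma_i. \tag{2.1}$$
Here $X_i$ is $T\times k$ and $\alpha\in\mathbb R^T$ contains unrestricted time effects. Put $d=T-k\ge1$, $x_i=\operatorname{vec}(X_i)$, and $\Omega=\operatorname{Var}(x_i)$. With $B(b)=b'\otimes I_T$ we have $X_ib=B(b)x_i$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $A^+$ for the Moore–Penrose inverse. Also $P_A=AA^+$ and $M_A=I-P_A$.

Fix a reference distribution $G_0$ for $X_i$, and mark its moments with a zero subscript. Fix $\sigma,\kappa>0$ and $K\ge1$.

**Assumption 1 (Regressors)**: $\operatorname{rank}(\mu_0)=k$, $\Omega_0\ge K^{-1}I$, and $E_0\|x_i-E_0x_i\|^4\le K^2$. $\square$

**Assumption 2 (Factor Restriction)**: $\mu=E(X_i)$ has rank $k$, $h_i\in\operatorname{col}(\mu)$ almost surely, and $\operatorname{tr}\operatorname{Var}(h_i)\le\kappa^2$. $\square$

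**Assumption 3 (Strict Exogeneity)**: $E(e_i|X_i)=0$, $E(e_ie_i'|X_i)\le\sigma^2I_T$, and $E(\|e_i\|^4|X_i)\le3KT^2\sigma^4$. $\square$

Assumption 1 permits dummies, powers, and interactions. It excludes exact linear relations among the $Tk$ entries of $X_i$, so it is stronger than BSW's rank condition. Assumption 2 is BSW's restriction $F=\mu\Lambda$, together with a bound on the heterogeneity in the units of the outcome. As in BSW, $\Lambda$ itself is unrestricted. Assumption 3 allows heteroskedasticity and serial correlation, and it is satisfied by $\text{Normal}(0,\sigma^2I)$ errors.

Let $\mathcal P(\rho)$ contain all specifications of (2.1) that satisfy Assumptions 2 and 3 and in which $X_i$ has a density $f$ with respect to $G_0$ such that
$$f\le2,\qquad E_0(f-1)^2\le\rho^2. \tag{2.2}$$
Any discreteness or functional form built into $G_0$ is thus preserved. Write $\mathcal P_N=\mathcal P(N^{-1/2})$.

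Fix a unit vector $v\in\mathbb R^k$ and $\eta\in(0,1/2)$. For an estimator $\hat t$ of $v'\beta$, define
$$r_N(\hat t,\mathcal P)=\inf\Big\{r:\sup_{\mathcal P}\Pr(|\hat t-v'\beta|>r)\le\eta\Big\},\qquad R_N(\mathcal P)=\inf_{\hat t}r_N(\hat t,\mathcal P).$$
Thus $R_N$ is the half-length of the shortest fixed-length confidence interval with coverage $1-\eta$ throughout $\mathcal P$. We use Le Cam's two-point argument repeatedly: if two members of $\mathcal P$ have values of $v'\beta$ that differ by $t$, and their sample distributions have total variation distance below $1-2\eta$, then $R_N(\mathcal P)\ge t/2$.

Write the singular value decomposition of $\mu_0$ as $\mu_0w_j=s_ju_j$, in *increasing* order $s_1\le\dots\le s_k$. Set $s_j=\infty$ for $j>k$ and define
$$\theta_j=\min\{1,\,1/(\sqrt Ns_j)\}. \tag{2.3}$$
Let the columns of the $T\times d$ matrix $Q$ be an orthonormal basis of $\operatorname{col}(\mu_0)^\perp$.

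Throughout, $c$, $C$, and $N_0$ are positive constants depending only on $(T,K,\eta)$, and $a\asymp b$ means $cb\le a\le Cb$. The singular values, $\sigma$, and $\kappa$ may therefore vary freely with $N$, except in Section 5.

# 3. The Minimax Rate

## 3.1. The Estimator

Let hats on covariances denote sample covariances with divisor $N$. In the spirit of Chamberlain (1984), project the residuals on the regressors from all periods by forming
$$\hat S(b)=\widehat{\operatorname{Cov}}(y-Xb,\,x)\,\hat\Omega^{-1/2}.$$
By (2.1),
$$\hat S(b)=\hat L+\hat E-B(b-\beta)\hat\Omega^{1/2}, \tag{3.1}$$
where $\hat L=\widehat{\operatorname{Cov}}(h,x)\hat\Omega^{-1/2}$ and $\hat E=\widehat{\operatorname{Cov}}(e,x)\hat\Omega^{-1/2}$. The columns of $\hat L$ lie exactly in $\operatorname{col}(\mu)$.

Let $(\hat\beta,\hat M)$ minimize
$$\|M\hat S(b)\|^2+\sigma^2\|M\bar X\|^2 \tag{3.2}$$
over $b\in\mathbb R^k$ and orthogonal projection matrices $M$ of rank $d$. Set $\hat\beta=0$ if $\hat\Omega$ is singular. The estimator uses no knowledge of $G_0$, $\kappa$, or the $s_j$.

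For fixed $M$, the first-order condition is $\sum_i(X_i-\bar X)'M(y_i-X_ib)=0$. Forcing $M=M_{\bar X}$ therefore gives BSW's CCEP estimator, which we denote by $\hat\beta_C$. Dropping the penalty instead gives a projection estimator of the type in Higgins (2021) and Phillips and Williams (2024).

## 3.2. Three Lemmas

Let $s_j(\mu)$ and $\theta_j(\mu)$ be defined like $s_j$ and $\theta_j$, with $\mu$ in place of $\mu_0$.

**LEMMA 1**: Let Assumption 1 hold and $N\ge N_0$. Every member of $\mathcal P_N$ satisfies $cI\le\Omega\le CI$ and $\theta_j(\mu)\le C\theta_j$. With probability at least $1-\eta/2$,
$$cI\le\hat\Omega\le CI,\quad\|\bar X-\mu\|\le\frac{C}{\sqrt N},\quad\|\hat L\|\le C\kappa,\quad\|\hat E\|\le\frac{C\sigma}{\sqrt N}. \tag{3.3}$$

**Proof**: Put $z=x-E_0x$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|\mu-\mu_0\|\le\rho\sqrt K,\qquad\|E(zz')-\Omega_0\|\le\rho K,\qquad E\|z\|^4\le2K^2. \tag{3.4}$$
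With $\rho=N^{-1/2}$ this gives the bounds on $\Omega$, and also $s_j(\mu)\ge s_j-\sqrt{K/N}$. If $s_j\ge2\sqrt{K/N}$, then $\theta_j(\mu)\le2\theta_j$. Otherwise $\theta_j(\mu)\le1\le2\sqrt K\theta_j$.

The first two bounds in (3.3) follow from (3.4) and Chebyshev's inequality. When $\hat\Omega$ is nonsingular,
$$\|\hat L\|^2\le\operatorname{tr}\widehat{\operatorname{Var}}(h),\qquad E(\|\hat E\|^2\mid X_1,\dots,X_N)\le T^2k\sigma^2/N.$$
Markov's inequality gives the other two. $\square$

The second lemma explains the index $d=T-k$. A projection that nearly annihilates $\mu$ need not nearly annihilate the factors, but its range contains one direction that does much better than the rest.

**LEMMA 2**: If $M$ is an orthogonal projection of rank $d$, its range contains a unit vector $n$ with $\|P_\mu n\|\le\|M\mu\|/s_d(\mu)$.

**Proof**: Choose $n$ in the range of $M$ orthogonal to the left singular vectors of $\mu$ that belong to its $\min(d-1,k)$ smallest singular values. If $d>k$, then $P_\mu n=0$. Otherwise $\|M\mu\|\ge\|n'\mu\|\ge s_d(\mu)\|P_\mu n\|$. $\square$

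The third lemma moves the means without leaving the support of the regressors.

**LEMMA 3**: Let Assumption 1 hold and $\omega\in(0,1)$. If $\Delta$ is $T\times k$ with $\|\Delta\|\le c\,\omega/\sqrt N$, there is a distribution $G_\Delta$ with mean $\mu_0+\Delta$ that satisfies (2.2) with $\rho=N^{-1/2}$. Its $N$-fold product is within $\omega$ of that of $G_0$ in total variation.

**Proof**: For $m^2\ge2K^3$ define
$$z_m=z\,1[\|z\|\le m],\qquad\Omega_m=E_0(zz_m'),\qquad\xi_m=\Omega_m^{-1}(z_m-E_0z_m). \tag{3.5}$$
Because $\|\Omega_0-\Omega_m\|\le K^2/m^2$, we have $\Omega_m\ge I/(2K)$ and $\|\xi_m\|\le4Km$. Also $E_0\xi_m=0$ and $E_0(x\xi_m')=I$.

Take $m^2=2K^3$ and $f=1+\operatorname{vec}(\Delta)'\xi_m$. The resulting mean is $\mu_0+\Delta$, and $|f-1|\le\omega/\sqrt N$ when $c=1/(4Km)$. The chi-square divergence between the products is at most $(1+\omega^2/N)^N-1\le2\omega^2$. Total variation is at most half its square root. $\square$

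In the applications of Lemma 3 we always have $\mu_0'\Delta=0$. Then $\mu_0+\Delta$ has rank $k$, and its singular values are at least those of $\mu_0$.

## 3.3. Matching Upper and Lower Bounds

**THEOREM 1**: Under Assumption 1, for $N\ge N_0$ and every unit vector $v$,
$$R_N(\mathcal P_N)\asymp r_N(v'\hat\beta,\mathcal P_N)\asymp\frac{\sigma}{\sqrt N}+\kappa\,\theta_{T-k}. \tag{3.6}$$

**Proof**: *Upper bound.* Work on the event (3.3). At $(\beta,M_\mu)$ the criterion (3.2) equals
$$\|M_\mu\hat E\|^2+\sigma^2\|M_\mu(\bar X-\mu)\|^2\le C\sigma^2/N.$$
The minimum is no larger. Hence $\|\hat M\hat S(\hat\beta)\|\le C\sigma/\sqrt N$ and
$$\|\hat M\mu\|\le\|\hat M\bar X\|+\|\bar X-\mu\|\le C/\sqrt N.$$
By Lemmas 1 and 2, the range of $\hat M$ contains a unit vector $n$ with $\|P_\mu n\|\le C\theta_d$. Since $\|n'B(b)\|=\|b\|$ for every $b$, (3.1) gives
$$c\|\hat\beta-\beta\|\le\|n'\hat S(\hat\beta)\|+\|\hat E\|+\|P_\mu n\|\,\|\hat L\|\le C\Big(\frac\sigma{\sqrt N}+\kappa\theta_d\Big).$$

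*Lower bound, first term.* Let $X_i\sim G_0$, $h_i=0$, and $\alpha=-\mu_0\beta$, with independent $\text{Normal}(0,\sigma^2I)$ errors. The Kullback–Leibler divergence between the samples under $\beta=0$ and $\beta=tv$ is at most $NKt^2/(2\sigma^2)$. Taking $t=c\sigma/\sqrt N$ and applying Pinsker's inequality gives $R_N\ge c\sigma/\sqrt N$.

*Lower bound, second term.* We may assume $d\le k$, since otherwise $\theta_d=0$. Let $U=(u_1,\dots,u_d)$, let $a=c\theta_d\le1$, and set
$$\Delta=aQ\operatorname{diag}(s_1,\dots,s_d)(w_1,\dots,w_d)'.$$
Then $\|\Delta\|\le\sqrt d\,as_d\le c\sqrt{d/N}$. For small $c$, Lemma 3 applies with $\omega<1-2\eta$.

The column space of $\mu_1=\mu_0+\Delta$ contains the columns of $U+aQ$. Thus $\operatorname{col}(\mu_0)$ and $\operatorname{col}(\mu_1)$ together span $\mathbb R^T$. Explicitly, define
$$H_1=a^{-1}(U+aQ)Q',\qquad H_0=P_{\mu_0}-a^{-1}UQ'.$$
Then $H_0+H_1=I_T$, $\operatorname{col}(H_j)\subset\operatorname{col}(\mu_j)$, and each $H_j$ has operator norm at most $2/a$.

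Consider two specifications, both with $\alpha=0$ and the same independent normal errors:
$$X_i\sim G_0,\quad\beta=0,\quad h_i=tH_0X_iv;$$
$$X_i\sim G_\Delta,\quad\beta=tv,\quad h_i=-tH_1X_iv.$$
In each, $\operatorname{tr}\operatorname{Var}(h_i)\le8Kt^2/a^2$, so both belong to $\mathcal P_N$ when $t=a\kappa/\sqrt{8K}$. In each, $y_i=tH_0X_iv+e_i$. The conditional distributions of the outcomes are therefore identical, and the samples are within $\omega$ in total variation. Hence $R_N\ge t/2\ge c\kappa\theta_d$.

The larger of the two lower bounds is at least half their sum. $\square$

For fixed $\sigma$ and $\kappa$, Theorem 1 shows that uniformly consistent estimation is possible if and only if $\sqrt Ns_{T-k}\to\infty$. The $T-k-1$ smaller singular values do not affect the rate.

# 4. CCEP and Other Linear Estimators

Call an estimator of $v'\beta$ *linear* if it can be written as
$$\hat t=\ell_0+\sum_{i=1}^N\ell_i'y_i, \tag{4.1}$$
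where $\ell_0,\dots,\ell_N$ are arbitrary measurable functions of $(X_1,\dots,X_N,\bar y)$. This class contains pooled and mean group CCE, with or without $\bar y$. It also contains every variant that selects, weights, or regularizes its proxies using only the regressors and $\bar y$.

**THEOREM 2**: Under Assumption 1, for $N\ge N_0$ and every unit vector $v$,
$$\inf_{\hat t\text{ linear}}r_N(\hat t,\mathcal P_N)\asymp r_N(v'\hat\beta_C,\mathcal P_N)\asymp\frac\sigma{\sqrt N}+\kappa\,\theta_1 .$$

**Proof**: *Upper bound.* We have $M_{\bar X}P_\mu=-M_{\bar X}(\bar X-\mu)\mu^+$. On the event (3.3), therefore,
$$\|M_{\bar X}P_\mu\|\le C\theta_1. \tag{4.2}$$
Since $\hat\beta_C$ minimizes $\|M_{\bar X}\hat S(b)\|$, (3.1) and the projection property of least squares give
$$c\|\hat\beta_C-\beta\|\le\|M_{\bar X}(\hat L+\hat E)\|\le C(\kappa\theta_1+\sigma/\sqrt N).$$

*Lower bound.* The term $\sigma/\sqrt N$ follows from Theorem 1. For the other term we place a prior on $\mathcal P_N$. We use the fact that, if $\zeta$ is uniform on a unit ball of dimension at most $1+Tk^2$, then for all $p>0$, scalars $z_0$, and vectors $z\ne0$,
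$$\Pr(|z_0+z'\zeta|\le p\|z\|)\le Cp. \tag{4.3}$$

Let $a=c\theta_1\le1/2$, and draw $q$ uniformly from the unit ball of $\operatorname{col}(\mu_0)^\perp$. Given $q$, let $X_i\sim G_\Delta$ with $\Delta=as_1qw_1'$. For small $c$, Lemma 3 applies with $\omega=1/8$. An orthonormal basis of $\operatorname{col}(\mu_0+\Delta)$ is
$$U_q=\Big(\frac{u_1+aq}{\sqrt{1+a^2\|q\|^2}},\,u_2,\dots,u_k\Big).$$
Independently, draw $(g,A)\in\mathbb R\times\mathbb R^{k\times Tk}$ uniformly from the ball of radius $\kappa/\sqrt{2K}$, and draw $\alpha\sim\text{Normal}(0,m^2I)$. Set $\beta=gv$, $h_i=U_qAx_i$, and $e_i=0$. Every such specification belongs to $\mathcal P_N$.

With $Z=\sum_i\ell_i(x_i-\bar x)'$, the estimation error is
$$\hat t-v'\beta=\Big(\ell_0+\sum_i\ell_i'\bar y\Big)+g\big[\langle Z,B(v)\rangle-1\big]+\langle U_q'Z,A\rangle. \tag{4.4}$$
This is a function of four blocks: $q$, $(g,A)$, $(X_1,\dots,X_N)$, and $\bar y$. The last equals $\alpha$ plus a function of the first three. As $m\to\infty$, the effect of that shift vanishes in total variation, by dominated convergence. For large $m$, the joint distribution of the blocks is therefore within $1/4$ of the one in which they are independent and $X_i\sim G_0$. We work under this product distribution and condition on the regressors and $\bar y$, which fixes $Z$.

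Let $\lambda$ be the norm of the coefficient vector on $(g,A)$ in (4.4). We claim that, for $p\in(0,1)$, $\lambda\ge cpa$ with probability at least $1-Cp$.

If $|\langle Z,B(v)\rangle-1|\ge1/2$, this is immediate. Otherwise $\|Z\|\ge1/(2\sqrt T)$, so some column $z$ of $Z$ has $\|z\|\ge c$, and $\lambda\ge\|U_q'z\|$. If $\|M_{\mu_0}z\|\le\|P_{\mu_0}z\|$, then for every $q$,
$$\|U_q'z\|\ge\big(\|P_{\mu_0}z\|-a\|M_{\mu_0}z\|\big)/\sqrt2\ge\|z\|/4.$$
If not, then $\|M_{\mu_0}z\|\ge c$ and $\|U_q'z\|\ge|u_1'z+aq'M_{\mu_0}z|/\sqrt2$. Applying (4.3) to $q$ proves the claim.

Now apply (4.3) to $(g,A)$. Under the product distribution,
$$\Pr(|\hat t-v'\beta|\le cp^2a\kappa)\le Cp.$$
Choose $p$ so that the right side is at most $1/4$. Under the prior, the error then exceeds $c\kappa\theta_1$ with probability at least $1/2>\eta$. The probability must exceed $\eta$ for some member of $\mathcal P_N$. $\square$

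The direction $n$ in Lemma 2 depends on the unknown $\mu$. Theorem 2 shows that the regressors and $\bar y$ cannot locate it. Criterion (3.2) succeeds without locating it, because it makes the residual small in every direction of the range of $\hat M$ at once.

# 5. The Exact Asymptotic Bound

We now hold $G_0$, $\sigma$, and $\kappa$ fixed as $N\to\infty$, as in BSW's asymptotics. The preceding rates are then all $N^{-1/2}$, and the comparison concerns constants.

**Assumption 4 (Separability)**: $\Omega_0=I_k\otimes\Sigma$ for a $T\times T$ matrix $\Sigma$. $\square$

This allows arbitrary serial correlation and always holds when $k=1$. Any Kronecker covariance matrix can be put in this form by a linear transformation of the regressors.

Choose $Q$ so that $Q'\Sigma Q=\operatorname{diag}(\tau_1,\dots,\tau_d)$ with $\tau_1\ge\dots\ge\tau_d$. Define $V_*$ by
$$\frac1{V_*}=\min\Big\{\sum_{j=1}^d\frac1{\sigma^2/\tau_j+z_j}\ :\ z_j\ge0,\ \ z_j=0\text{ for }j>k,\ \sum_{j\le\min(d,k)}s_j^2z_j\le\kappa^2\Big\}. \tag{5.1}$$
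This is a convex problem of the familiar water-filling type. The Kuhn–Tucker conditions give $z_j=(\nu/s_j-\sigma^2/\tau_j)_+$, with $\nu$ chosen to make the last constraint bind. In particular, if $d\le k$ and $\kappa/\sigma$ is large enough that every $z_j$ is positive, then
$$V_*=\frac{\kappa^2+\sigma^2\sum_{j\le d}s_j^2/\tau_j}{(s_1+\dots+s_{T-k})^2}. \tag{5.2}$$
The corresponding quantity for CCEP will be
$$V_C=\frac{\kappa^2\tau_1^2/s_1^2+\sigma^2\sum_{j\le d}\tau_j}{(\tau_1+\dots+\tau_d)^2}. \tag{5.3}$$

To attain $V_*$ we use a two-step GMM estimator, closely related to that of Juodis and Sarafidis (2022). Let $\hat Q$ be an orthonormal basis of $\operatorname{col}(\bar X)^\perp$, and put
$$\hat m(b)=\operatorname{vec}[\hat Q'\hat S(b)],\qquad\hat A=\bar X^+\hat S(\hat\beta_C),\qquad\hat W=\sigma^2I+(\hat A'\otimes\hat Q')\hat\Omega(\hat A\otimes\hat Q).$$
Let $\hat\beta_G$ minimize $\hat m(b)'\hat W^{-1}\hat m(b)$. It does not depend on the choice of basis $\hat Q$. Replacing $\hat W$ with the identity gives CCEP.

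Some notation is needed for its limit. Let $\Gamma(b)=Q'B(b)\Omega_0^{1/2}$. For a unit vector $b$ we have $\Gamma(b)\Gamma(b)'=\operatorname{diag}(\tau_j)$. The rows of $\Gamma(b)$ are therefore $\sqrt{\tau_j}\,o_j'$ for orthonormal vectors $o_j=o_j(b)$. For a $k\times Tk$ matrix $A$, let $W_A=\sigma^2I+A'A\otimes\operatorname{diag}(\tau_j)$. Define the symmetric matrix $\mathcal I(A)$ by requiring, for unit $b$,
$$b'\mathcal I(A)b=\operatorname{vec}\Gamma(b)'\,W_A^{-1}\operatorname{vec}\Gamma(b)=\sum_{j=1}^do_j'\Big(\frac{\sigma^2}{\tau_j}I+A'A\Big)^{-1}o_j. \tag{5.4}$$

**LEMMA 4**: Let Assumptions 1 and 4 hold. If $\|\mu_0A\|\le\kappa$, then $\mathcal I(A)\ge V_*^{-1}I$. For every unit vector $v$, some such $A$ has $v'\mathcal I(A)v=V_*^{-1}$.

**Proof**: Let $A'A$ have eigenvalues $z_1\ge z_2\ge\cdots$, which vanish after the $k$th, and orthonormal eigenvectors $p_l$. Write $n_j=\sigma^2/\tau_j$, which is nondecreasing in $j$. Then (5.4) equals
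$$\sum_{j,l}\frac{(o_j'p_l)^2}{n_j+z_l}.$$
The numerators form $d$ rows of a doubly stochastic matrix. By Birkhoff's theorem, the sum is at least the minimum of $\sum_j1/(n_j+z_{l(j)})$ over one-to-one maps $l(\cdot)$.

A minimizing map can be taken to use the $d$ largest $z_l$. For $n\le n'$ and $z\ge z'$, convexity gives
$$\frac1{n+z}+\frac1{n'+z'}\le\frac1{n+z'}+\frac1{n'+z}.$$
Hence $l(j)=j$ is a minimizer. The trace rearrangement inequality gives
$$\kappa^2\ge\operatorname{tr}(\mu_0'\mu_0AA')\ge\sum_{j\le k}s_j^2z_j,$$
so $(z_1,\dots,z_d)$ is feasible in (5.1). This proves the first claim.

For the second, take $A=\sum_{j\le\min(d,k)}\sqrt{z_j}\,w_jo_j(v)'$, where the $z_j$ solve (5.1). $\square$

**THEOREM 3**: Let Assumptions 1 and 4 hold, with $G_0$, $\sigma$, and $\kappa$ fixed. Suppose $\rho_N\to0$ and $\sqrt N\rho_N\to\infty$. Let $c_\eta$ be the $1-\eta/2$ standard normal quantile. Then, for every unit vector $v$:

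(i) $\sqrt NR_N(\mathcal P(\rho_N))\to c_\eta\sqrt{V_*}$, and $v'\hat\beta_G$ attains this limit.

(ii) $\sqrt N\,r_N(v'\hat\beta_C,\mathcal P(\rho_N))\to c_\eta\sqrt{V_C}$.

(iii) $V_C=V_*$ if and only if $s_1=s_{T-k}$ and $\tau_1=\tau_{T-k}$.

**Proof**: (i) *Upper bound.* Take any sequence of members of $\mathcal P(\rho_N)$. By (3.4), $\mu\to\mu_0$, $\Omega\to\Omega_0$, and the fourth moments of $x_i$ are bounded.

We have $\|\operatorname{Cov}(h,x)\Omega^{-1/2}\|\le\kappa$. Every subsequence therefore has a further subsequence along which $\mu^+\operatorname{Cov}(h,x)\Omega^{-1/2}\to A$, with $\|\mu_0A\|\le\kappa$, and along which the variance of $(x_i-Ex_i)\otimes e_i$ converges.

By Hölder's inequality, the products $(h_i-Eh_i)(x_i-Ex_i)'$ have bounded moments of order $4/3$. The weak law for triangular arrays then gives $\mu^+\hat L\to_pA$. We may choose $\hat Q\to_pQ$. Because $\hat Q'\bar X=0$ and $\hat L=\mu\mu^+\hat L$,
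$$\sqrt N\hat Q'\hat S(\beta)=\hat Q'\sqrt N\hat E-\hat Q'\sqrt N(\bar X-\mu)\,\mu^+\hat L. \tag{5.5}$$
By Lyapunov's theorem, the two vectorized terms are jointly asymptotically normal. They are asymptotically uncorrelated because $E(e_i|X_i)=0$. The first has limiting variance at most $\sigma^2I$, and the second has limiting variance $A'A\otimes\operatorname{diag}(\tau_j)$.

Thus $\sqrt N\hat m(\beta)$ has a centered normal limit with variance at most $W_A$. It follows that $\hat\beta_C-\beta\to_p0$, $\hat A\to_pA$, and $\hat W\to_pW_A$. Since $\hat m$ is affine in $b$, $\sqrt Nv'(\hat\beta_G-\beta)$ has a centered normal limit with variance at most $v'\mathcal I(A)^{-1}v$. By Lemma 4 this is at most $V_*$. The sequence was arbitrary, so
$$\limsup\sqrt N\,r_N(v'\hat\beta_G,\mathcal P(\rho_N))\le c_\eta\sqrt{V_*}.$$

*Lower bound.* Fix $A$ with $\|\mu_0A\|<\kappa$. For a $d\times k$ matrix $D$ with rows $\delta_j'$, define
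$$\Delta=\Sigma Q(Q'\Sigma Q)^{-1}D,\qquad H=-\mu_0^+\big[B(v)\Omega_0^{1/2}+\Delta A\big].$$
Consider the following family, indexed by a scalar $t$ near zero. The regressors have density $1+t\operatorname{vec}(\Delta)'\xi_m$, with $\xi_m$ from (3.5). The errors are independent $\text{Normal}(0,\sigma^2I)$, and
$$\beta=tv,\qquad\alpha=-t\mu_0v,\qquad h_i=(\mu_0+t\Delta)(A+tH)\Omega_0^{-1/2}(x_i-E_0x_i).$$
When $t=O(N^{-1/2})$, these specifications eventually belong to $\mathcal P(\rho_N)$.

The root density is continuously differentiable in $t$ and the Fisher information is continuous, so the family is differentiable in quadratic mean. Its information at zero is
$$J=\operatorname{vec}(\Delta)'\operatorname{Var}_0(\xi_m)\operatorname{vec}(\Delta)+\sigma^{-2}\|B(v)\Omega_0^{1/2}+\Delta A+\mu_0H\|^2.$$
As $m\to\infty$ we have $\operatorname{Var}_0(\xi_m)\to\Omega_0^{-1}$. By the choice of $\Delta$ and $H$,
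$$J\to\sum_{j=1}^d\Big[\frac{\|\delta_j\|^2}{\tau_j}+\frac{\|\sqrt{\tau_j}\,o_j(v)+A'\delta_j\|^2}{\sigma^2}\Big].$$
Each summand is a ridge regression criterion in $\delta_j$, and its minimum is the $j$th term of (5.4). By Lemma 4 and continuity, we can choose $A$, $D$, and $m$ to make $J$ arbitrarily close to $1/V_*$.

We now apply the local asymptotic minimax theorem [van der Vaart (1998, Theorem 8.11)]. In such a family, for any estimators $\hat t$ and any $r>0$, it gives
$$\sup_{\mathcal U\text{ finite}}\ \liminf_N\ \max_{u\in\mathcal U}\ \Pr\nolimits_{t=u/\sqrt N}\big(\sqrt N|\hat t-t|>r\big)\ge\Pr\big(|\text{Normal}(0,1/J)|>r\big).$$
The right side exceeds $\eta$ when $r<c_\eta/\sqrt J$. Hence $\liminf\sqrt NR_N\ge c_\eta\sqrt{V_*}$.

(ii) With identity weighting,
$$\sqrt Nv'(\hat\beta_C-\beta)=\frac{\langle\Gamma(v),\sqrt N\hat Q'\hat S(\beta)\rangle}{\sum_j\tau_j}+o_p(1).$$
By (5.5), every subsequential limit is centered normal with variance at most
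$$\frac{\sigma^2\sum_j\tau_j+\sum_j\tau_j^2\|Ao_j(v)\|^2}{(\sum_j\tau_j)^2}.$$
This is at most $V_C$ because $\|A\|\le\kappa/s_1$. The value $V_C$ is attained with $X_i\sim G_0$, $\text{Normal}(0,\sigma^2I)$ errors, and $h_i=\kappa u_1o_1(v)'\Omega_0^{-1/2}(x_i-E_0x_i)$.

(iii) For $z$ feasible in (5.1), the Cauchy–Schwarz inequality and the bound $\tau_j/s_j\le\tau_1/s_1$ give
$$\sum_j\frac1{\sigma^2/\tau_j+z_j}\ge\frac{(\sum_j\tau_j)^2}{\sigma^2\sum_j\tau_j+\sum_j\tau_j^2z_j}\ge\frac1{V_C}.$$
Equality in the first step requires $\tau_jz_j$ to be constant in $j$. Equality in the second then requires that constant to be positive, and $\tau_j/s_j=\tau_1/s_1$ for all $j\le d$. By the orderings, this forces $\tau_1=\tau_d$ and $s_1=s_d$. Conversely, under these conditions $z_j=\kappa^2/(ds_1^2)$ gives equality. $\square$

The gap can be large in small designs. With $k=2$, $T=4$, $\Sigma=I$, $\sigma=\kappa=1$, and $(s_1,s_2)=(0.1,1)$, we obtain $V_C=25.5$ and $V_*\approx1.66$. A uniformly valid fixed-length interval centered at CCEP is then asymptotically about $3.9$ times as long as necessary.

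# 6. Changing the Exogeneity Assumptions

BSW motivate their exogeneity condition by strict exogeneity, but the condition itself is weaker. Let $\mathcal P_N^W\supset\mathcal P_N$ be the class obtained by replacing Assumption 3 with
$$E(e_i)=0,\qquad E(X_i'M_\mu e_i)=0,\qquad E\|e_i\|^4\le3KT^2\sigma^4. \tag{6.1}$$

Pesaran's model is more restrictive. It has $X_i=F\Gamma_i+V_i$, with $V_i$ independent of the loadings. With $k$ factors and $E(\Gamma_i)$ nonsingular, $M_\mu X_i=M_\mu V_i$, and so
$$\operatorname{Cov}[h_i,\operatorname{vec}(M_\mu X_i)]=0. \tag{6.2}$$
Let $\mathcal P_N^O$ contain the members of $\mathcal P_N$ that satisfy (6.2) and $E\|h_i-Eh_i\|^4\le\kappa^4$.

**THEOREM 4**: Let Assumption 1 hold, with $\sigma=\kappa=1$ and $N\ge N_0$.

(i) $R_N(\mathcal P_N^W)\asymp r_N(v'\hat\beta_C,\mathcal P_N^W)\asymp N^{-1/2}+\theta_1$.

(ii) There is a constant $C_1$, depending only on $(T,K,\eta)$, such that $R_N(\mathcal P_N^O)\asymp N^{-1/2}$ whenever $\sqrt Ns_{T-k}\ge C_1$.

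**Proof**: Both classes contain the specifications used for the first lower bound in Theorem 1, so both radii are at least $c/\sqrt N$.

(i) *Upper bound.* The first three bounds in (3.3) do not involve $e_i$, so they and (4.2) remain valid. By Chebyshev's inequality, with probability at least $1-\eta/2$,
$$\|\widehat{\operatorname{Cov}}(e,x)-\operatorname{Cov}(e,x)\|\le C/\sqrt N.$$
We also have $\|M_{\bar X}-M_\mu\|\le C\theta_1$. When $\bar X$ has rank $k$, this norm equals $\sqrt2\|M_{\bar X}P_\mu\|$. Otherwise $s_1(\mu)\le\|\bar X-\mu\|$, so $\theta_1\ge c$.

Let $\delta=\hat\beta_C-\beta$. The first-order condition for CCEP gives
$$c\|\delta\|^2\le\big\langle M_{\bar X}\widehat{\operatorname{Cov}}(h+e,x),B(\delta)\big\rangle.$$
By (6.1), $\langle M_\mu\operatorname{Cov}(e,x),B(\delta)\rangle=0$. Subtracting this term and using the preceding bounds yields $\|\delta\|\le C(N^{-1/2}+\theta_1)$.

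*Lower bound.* Take a unit vector $q\perp\operatorname{col}(\mu_0)$, and let $a=c\theta_1\le1$ and $\Delta=as_1qw_1'$. Choose $c$ so that Lemma 3 applies with $\omega<1-2\eta$. Let a subscript 1 refer to $G_\Delta$, and define
$$n=M_{\mu_1}q,\qquad J_1=E_1(X_i'M_{\mu_1}X_i),\qquad\phi_i=t\,n'X_iJ_1^{-1}v.$$
Then $\|n\|^2=1/(1+a^2)\ge1/2$, $cI\le J_1\le CI$, and $E_1\phi_i=0$.

Let $y_i=u_1\phi_i$. Under $G_0$ this is (2.1) with $\alpha=0$, $\beta=0$, $h_i=u_1\phi_i$, and $e_i=0$. Under $G_\Delta$ it is (2.1) with
$$\beta_1=-aJ_1^{-1}E_1(X_i'n\phi_i),\qquad\alpha=-\mu_1\beta_1,$$
$$h_i=(u_1+aq)\phi_i,\qquad e_i=-aq\phi_i-(X_i-\mu_1)\beta_1.$$
The two equalities in (6.1) hold by construction, and the moment bounds hold when $t$ is a small constant. Finally,
$$|v'\beta_1|=at\operatorname{Var}_1(n'X_iJ_1^{-1}v)\ge c\theta_1,$$
and the two-point argument applies.

(ii) Let $\hat C_j(b)$ be the $T\times T$ sample covariance between $y_i-X_ib$ and the $j$th column of $X_i$. Let $(\tilde\beta,\tilde M)$ minimize
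$$\sum_{j=1}^k\|\hat C_j(b)M\|^2+\|M\bar X\|^2$$
over $b$ and orthogonal projections of rank $d$.

By (6.2), Assumption 3, and Chebyshev's inequality, with probability at least $1-\eta$ the event (3.3) holds and both $\|\hat C_j(\beta)M_\mu\|$ and $\|M_\mu\hat C_j(\beta)\|$ are at most $C/\sqrt N$ for all $j$. Comparison with $(\beta,M_\mu)$ gives the same bound for $\|\hat C_j(\tilde\beta)\tilde M\|$ and $\|\tilde M\mu\|$. Lemmas 1 and 2 then provide a unit vector $n$ in the range of $\tilde M$ with $\|P_\mu n\|\le C\theta_d$.

With $\delta=\tilde\beta-\beta$,
$$\sum_j\delta_j\,n'M_\mu\big[\hat C_j(\beta)-\hat C_j(\tilde\beta)\big]n=(n-P_\mu n)'B(\delta)\hat\Omega B(\delta)'n.$$
The left side is at most $C\|\delta\|/\sqrt N$. The right side is at least $(c-C\theta_d)\|\delta\|^2$. When $C_1$ is large enough, $\|\delta\|\le C/\sqrt N$. $\square$

Part (i) shows that under BSW's minimal exogeneity condition the rate of CCEP cannot be improved for any $T$. The gain in Theorem 1 comes from strict exogeneity. Part (ii) measures the cost of freeing the loadings from (6.2). If $s_{T-k}=N^{-1/4}$, the optimal rate is $N^{-1/2}$ with that restriction and $N^{-1/4}$ without it.

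# 7. Practical Considerations

BSW recommend adding known factors, such as unit-specific intercepts and trends. With $m_0$ known factors whose loadings are unrestricted, premultiply (2.1) by the transpose of an orthonormal basis of their orthogonal complement. The results apply with $T-m_0$ periods, provided the assumptions hold for the transformed model. The discarded coordinates do not weaken the lower bounds. The free loadings can make the discarded part of $y_i$ zero, and our perturbations leave the conditional distribution of the discarded part of $X_i$ unchanged.

Flexible functional forms readily produce widely spaced singular values. Let the regressors be $(z_{it},z_{it}^2,z_{it}^3)$, where $z_{it}=z_{it}^0+\delta t$, the $z_{it}^0$ are independent standard normal, and $0<\delta\le1$. Include unit-specific intercepts. The mean of $z_{it}^j$ is a fixed monic polynomial of degree $j$ in $\delta t$. After the intercepts are removed, the mean matrix is therefore
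$$A_1\operatorname{diag}(\delta,\delta^2,\delta^3)A_2,$$
where $A_1$ and $A_2$ have rank three and do not depend on $\delta$. Its singular values are of order $\delta^3$, $\delta^2$, and $\delta$. Assumption 1 holds with $K$ free of $\delta$. For $\delta=N^{-1/6}$ and fixed $\sigma$ and $\kappa$, Theorems 1 and 2 give the following worst-case orders.

| Number of periods | 5 | 6 | 7 | 8 or more |
|---|---|---|---|---|
| Best estimator | $1$ | $N^{-1/6}$ | $N^{-1/3}$ | $N^{-1/2}$ |
| CCEP, or best linear estimator | $1$ | $1$ | $1$ | $1$ |

In the additive effects model, the accuracy of the within estimator does not depend on the size of the heterogeneity. Letting $\kappa\to\infty$ in Theorem 1 shows that a guarantee of this kind exists in (2.1) if and only if $T\ge2k+1$, however strong the means are.

For computation, minimizing (3.2) over $M$ leaves the sum of the $d$ smallest eigenvalues of $\hat S(b)\hat S(b)'+\sigma^2\bar X\bar X'$. This need not be convex in $b$, and Theorem 1 concerns the global minimizer. Its proof is unchanged if the penalty weight is within a fixed multiple of $\sigma^2$.

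# 8. Concluding Remarks

We have determined how far CCEP can be improved when the factors are spanned by the regressor means. Under strict exogeneity and our moment conditions, the smallest singular value of $\mu$ in its error rate can be replaced by the $(T-k)$th smallest, and no further improvement is possible. The gain requires an estimator that is nonlinear in the outcomes. With fixed means and separable regressors, the best asymptotic constant is given by (5.1).

We have not treated a singular regressor covariance matrix, correlated random slopes, or models in which $E(y_i)$ is needed to span the factors. The exact constant when the singular values shrink with $N$ also remains open.
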